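# Cross-Device Federated Minimax Optimization with Data-Dependent Delays and Dropouts

Claude

*Autonomous unpublished manuscript*

## Abstract

The guarantee of Xie et al. (2021) for cross-device nonconvex-PL minimax problems assumes that the clients who respond are an unbiased sample of the population. We remove this assumption. A client's response time may depend arbitrarily on its data, may have infinite mean, and may be infinite with positive probability. For every bound on the tail of the response time, we give an algorithm and a lower bound whose round complexities match, up to one logarithmic factor and a constant rescaling of the accuracy. The lower bound covers randomized protocols with any fixed number of local steps. When the delay distribution has finite mean, stragglers add only $O(\epsilon^{-2})$ rounds, and the leading term is $\kappa^{3/2}/(S\epsilon^3)$, where $\kappa$ is the condition number and $S$ is the number of clients contacted per round. The earlier guarantee has leading term $\kappa^3/(\sqrt S\epsilon^3)$ and allows no such stragglers.

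## 1 Introduction

AUC maximization, adversarial training and generative modeling all lead to minimax problems, often with data spread over many personal devices. For this setting, Xie et al. (2021) proposed CD-MAGE+. Under client smoothness, bounded gradient dissimilarity and a dual Polyak–Łojasiewicz (PL) condition, it reaches an $\epsilon$-stationary point in $\tilde O(\kappa^2\epsilon^{-2}+\kappa^3S^{-1/2}\epsilon^{-3})$ rounds.

Their server proceeds after the first $S$ replies, and their analysis treats these replies as independent draws from the population. If response time is correlated with data, three difficulties arise.

(i) **Selection bias.** The fast clients represent a different objective.

(ii) **Unbounded waiting.** Waiting for a whole batch can take infinite expected time.

(iii) **Error accumulation.** A recursive estimator carries a missing reply forward, and the inner maximization amplifies the error.

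**Contribution.** Let $Q(p)$ be a delay that is exceeded with probability at most $p$. Let $L$, $\sigma$ and $\Delta$ be the smoothness, dissimilarity and initial gap.

(i) Our algorithm, CD-LAMP (layered momentum with proximal smoothing), needs an expected number of rounds of order

$$
\frac{\kappa L\Delta}{\epsilon^2}\Big(1+\sum_{p\ge c\epsilon^2/(\kappa\sigma^2)}pQ(p)\Big)+\sum_{p\ge c\epsilon^2/(\kappa\sigma)^2}Q(p)+\frac{\kappa^{3/2}L\Delta\sigma}{S\epsilon^3}+\frac{\kappa^2\sigma^2}{S\epsilon^2}.\tag{1}
$$

(ii) We prove a lower bound of the same form, with maxima in place of the sums.

**Notation.** Sums and maxima over $p$ range over $\{1/2,1/4,\dots\}$. Norms are Euclidean. The letters $c$ and $C$ denote small and large universal constants.

## 2 Related Work

**Minimax optimization.** Our proximal center and potential function come from smoothed gradient descent ascent (Zhang et al. 2020; Yang et al. 2022). Yang et al. also use a final refinement to obtain primal stationarity. Khan and Xu (2026) combine smoothing with variance reduction and obtain $O(\epsilon^{-3})$ samples. For strongly concave problems, Zhang, Zhang, and Xu (2026) obtain $O(\kappa^{3/2}\epsilon^{-3})$ for Moreau stationarity. Zhang, Wu, and Yang (2026) match this for zero-respecting methods under averaged smoothness. Pan and Li (2026) prove $\Omega(\kappa\epsilon^{-2})$ for deterministic methods under the PL condition.

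**Federated learning and delays.** With full participation, Wu et al. (2023) obtain $O(\kappa^3\epsilon^{-3})$ samples in $O(\kappa^2\epsilon^{-2})$ rounds, and Shen et al. (2024) obtain $O(\kappa^2\epsilon^{-4})$ samples in $O(\kappa\epsilon^{-2})$ rounds.

The closest work on stragglers concerns minimization. Su et al. (2023) study the error floor caused by adversarial dropouts, and Dahan et al. (2026) study momentum under data-dependent delays. Jiang, Yu, and Li (2026) analyze recursive momentum (Cutkosky and Orabona 2019) under a bound on the delay or on the weighted missing feedback. We follow these ordered-momentum methods in discounting a late reply by its age. We additionally let the discount depend on the size of the gradient.

**Lower-bound techniques.** Our construction builds on nonconvex chains (Carmon et al. 2020), PL chains (Yue, Fang, and Lin 2023; Pan and Li 2026), smooth gates (Arjevani et al. 2023) and odd–even splitting (Arjevani and Shamir 2015). It also uses the dense weak hiding of Peng, Tang, and Jia (2026) and the quadratic lifting of Zhang, Wu, and Yang (2026), which we extend to PL problems.

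## 3 Problem Setting and Algorithms

We study the unconstrained problem

$$\min_x\max_y f(x,y),\qquad f=\mathbb E_{i\sim\mathcal D}f_i,\qquad \Phi(x)=\max_yf(x,y).$$

At the start of each round, the server contacts at most $S$ clients. The $k$-th contact reaches client $i_k$ and has delay $d_k\in\{0,1,\dots,\infty\}$. If it is made in round $u$, its reply arrives at the end of round $u+d_k$. The server knows a nonincreasing tail bound $H:\{0,1,\dots\}\to[0,1]$ for the delays. Define

$$Q(p)=\min\{u\ge0:H(u)\le p\},\qquad \min\emptyset=\infty .$$

We add a proximal center $z$, write $w=(x,y,z)$, and set

$$G_i(w)=\big(\nabla_xf_i(x,y)+2L(x-z),\ \nabla_yf_i(x,y)\big),\qquad G=\mathbb E_iG_i .$$

Fix $a=2^{-14}$ and $\gamma=2^{-13}/L$. For a tolerance $\lambda$, let $q$ be the least power of two that is at least $\max\{1,\sigma^2/\lambda^2\}$, and put

$$\theta=a\lambda,\qquad B=a^{-2}\lceil\sigma/\lambda\rceil,\qquad n=a^{-2}q,\qquad W=Q(1/n).$$

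A contact is *pending* during the $\min\{d_k,W\}$ rounds after it is made. It is *lost* if $d_k>W$.

For $j\ge0$, let $\chi_j$ equal $1$ at $2^j\theta$ and $0$ at the other nodes $\theta,2\theta,4\theta,\dots$. It is linear between nodes and constant on $[0,\theta]$. The *layers* of a vector $v$ are $\Pi_j(v)=\chi_j(\|v\|)v$. They sum to $v$, and at most two are nonzero.

**Algorithm 1: Stage$(w_0,\lambda,\beta,K)$.** For $t=0,\dots,K-1$, perform two phases.

1. **Gradient collection phase.**
   - If $q$ divides $t$ (a *reset*), set $t_0=t$ and forget all earlier contacts. Contact a batch $I_t$ of $B_t=n$ clients, requesting $M^j_{t,i}=\Pi_j(G_i(w_t))$. Then wait $W$ rounds.
   - Otherwise (an *update*), set $\omega_t=12L\|w_t-w_{t-1}\|+2\theta$. Contact a batch $I_t$ of $B_t=B\lceil\omega_t/\theta\rceil$ clients, requesting
   $$M^j_{t,i}=\Pi_j(G_i(w_t))-(1-2^{-j})\Pi_j(G_i(w_{t-1})).$$
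   Then wait until at most $B$ contacts are pending.
2. **Parameter update phase.** With $X_{s,i,t}=\sum_j(1-2^{-j})^{t-s}M^j_{s,i}$ and $0^0=1$, set
   $$g_t=\sum_{s=t_0}^t\frac1{B_s}\sum_{i\in I_s\text{ answered}}X_{s,i,t},$$
   $$x_{t+1}=x_t-4\gamma g_{t,x},\qquad y_{t+1}=y_t+\gamma g_{t,y},\qquad z_{t+1}=z_t+\beta(x_t-z_t).$$

Return a uniformly random one of $w_0,\dots,w_{K-1}$.

Contacting a batch takes $\lceil B_t/S\rceil$ rounds, and a reply contains at most four nonzero vectors. Each layer is forgotten at a rate inversely proportional to its size. As a result, every update reply has bounded influence, however atypical the client, and the server can control the bias by counting missing replies.

**Algorithm 2: CD-LAMP.** Put $\lambda_k=2^{2-k}\sqrt{\kappa L\Delta}$. Let $k_1$ and $k_2$ be the first indices with $\lambda_k\le\epsilon/(10\sqrt\kappa)$ and $\lambda_k\le\epsilon/(10\kappa)$, respectively. Start from $w=(x_0,y_0,x_0)$. For $k=0,\dots,k_2$, replace $w$ by Stage$(w,\lambda_k,\beta_k,K_k)$, where

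$$\beta_k=\frac{\gamma\mu}{64}\mathbf 1_{k=k_1},\qquad \Gamma_k=\frac{2\lambda_k^2}{\mu}+\Delta\mathbf 1_{k=k_1},\qquad K_k=\Big\lceil\frac{64\Gamma_k}{\gamma\lambda_k^2}\Big\rceil .$$

Return the $x$-component $\hat x$ of $w$.

## 4 Convergence Analysis

All proofs are in the Appendix.

**Assumption 1 (Dissimilarity).** $\mathbb E_i\|\nabla f_i-\nabla f\|^2\le\sigma^2$ everywhere.

**Assumption 2 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 3 (PL condition and gap).** The inner maximum is attained, and $\|\nabla_yf\|^2\ge2\mu(\Phi-f)$ everywhere, with $\kappa=L/\mu\ge1$. Also,
$$\big(\Phi(x_0)-\inf\Phi\big)+\big(\Phi(x_0)-f(x_0,y_0)\big)\le\Delta .$$

**Assumption 4 (Availability).** Let $\mathcal H_k$ be generated by all earlier pairs $(i_l,d_l)$ and the server's random choices up to contact $k$. Given $\mathcal H_k$, the client $i_k$ has law $\mathcal D$, and $\Pr(d_k>u\mid\mathcal H_k)\le H(u)$ for all $u$.

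The dependence between $i_k$ and $d_k$ is unrestricted. The assumptions of Xie et al. imply ours with $H\equiv0$, $L=L_f$ and $\sigma^2=\sigma_1^2+\sigma_2^2$.

**Lemma 1** (Karimi, Nutini, and Schmidt 2016; Nouiehed et al. 2019). *Let $Y^*(x)=\arg\max_yf(x,y)$. Then $\frac\mu2\operatorname{dist}(y,Y^*(x))^2\le\Phi(x)-f(x,y)$. Moreover, $\Phi$ is differentiable, and $\nabla\Phi(x)=\nabla_xf(x,y^*)$ for every $y^*\in Y^*(x)$.*

Consequently,

$$\|\nabla\Phi(x)-\nabla_xf(x,y)\|\le\sqrt{2\kappa L(\Phi(x)-f(x,y))}\le\kappa\|\nabla_yf(x,y)\|.\tag{2}$$

Taking $y\in Y^*(x')$ shows that $\Phi$ is $2\kappa L$-smooth.

### 4.1 Analysis of CD-LAMP

Let $F(w)=f(x,y)+L\|x-z\|^2$, and define

$$\Psi(y,z)=\min_xF(w),\qquad P(z)=\min_x\{\Phi(x)+L\|x-z\|^2\},\qquad V=F-2\Psi+2P .$$

Both minimizations are $L$-strongly convex. Their solutions are denoted $\bar x(y,z)$ and $x^\star(z)$.

**Lemma 2.** *We have $0\le V-P\le2\|G\|^2/\mu$, $\ L\|\bar x-x^\star\|\le\sqrt{2\kappa}\|G\|$, and $L\|x-x^\star\|\le\frac52\sqrt\kappa\|G\|$.*

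Within a stage, write $e_t=g_t-G(w_t)$ and $R_t=R(w_t)$, where
$$R(w)^2=\|G(w)\|^2+(4\beta L/\gamma)\|x-z\|^2 .$$

**Lemma 3.** *If $0\le\beta\le\gamma\mu/64$, then*
$$V(w_{t+1})\le V(w_t)-\tfrac\gamma8R_t^2+75\gamma\|e_t\|^2,\qquad \omega_{t+1}^2\le R_t^2+\|e_t\|^2+8\theta^2 .$$

The next lemma is the main step. Its bound does not involve the delays.

**Lemma 4.** *Suppose also that $\mathbb ER_0^2<\infty$. Then $U=\frac1K\sum_{t<K}\mathbb E(R_t^2+\|e_t\|^2)$ is finite, and*
$$\frac1K\sum_{t<K}\mathbb E\|e_t\|^2\le2^{13}a^2(\lambda^2+U).$$

**Lemma 5.** *Suppose further that $\mathbb E[V(w_0)-V(w_K)]\le\gamma\lambda^2K/64$. Then the output of the stage satisfies $\mathbb ER^2\le\lambda^2/4$. With $\tau_n=\sum_{u<W}H(u)$, the expected duration of the stage is*
$$O\Big((1+\tau_n)K+W+\frac{K\sigma}{S\lambda}+\frac{\sigma^2}{S\lambda^2}\Big).$$

**Theorem 1.** *Let Assumptions 1–4 hold, let $0<\epsilon^2\le\min\{\sigma^2,L\Delta/\log_2(2\kappa)\}$, and suppose that (1) is finite. Then CD-LAMP satisfies $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon^2$, and its expected number of rounds is at most $C$ times (1).*

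**Remark 1.** If $\tau=\sum_uH(u)<\infty$, then $\sum_ppQ(p)\le2\tau$ and $Q(p)\le\tau/p$. The bound becomes

$$O\Big(\frac{\kappa^{3/2}L\Delta\sigma}{S\epsilon^3}+\frac{(1+\tau)\kappa L\Delta+(\tau+1/S)\kappa^2\sigma^2}{\epsilon^2}\Big).$$

The leading term is free of the delays. It improves that of CD-MAGE+ by a factor $\kappa^{3/2}\sqrt S$.

**Remark 2.** A deterministic horizon costs one logarithmic factor. Make up to $\lceil\log_2(4\kappa L\Delta/\epsilon^2)\rceil$ attempts, aborting each after twice the bound of Theorem 1. Return the first completed output, or $x_0$ if there is none. Each attempt is aborted with conditional probability at most $1/2$, and $\|\nabla\Phi(x_0)\|^2\le4\kappa L\Delta$. The expected squared gradient is therefore at most $3\epsilon^2$.

### 4.2 Lower Bound

A *protocol* may be randomized and may send arbitrary messages. Contacts are anonymous and stateless. Each contacted client makes up to $J$ adaptive evaluations of $(f_i,\nabla f_i)$ and returns any function of its message and the results. Here $J$ is any finite number independent of the dimension.

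**Theorem 2.** *Let $\kappa\ge8$ and $0<\epsilon^2\le c\min\{\sigma^2,L\Delta\}$, and fix any $H$ and $S$. Suppose that a protocol achieves $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon^2$ on every instance satisfying Assumptions 1–4. Then on some such instance its expected number of rounds is at least $c$ times*

$$\frac{\kappa L\Delta}{\epsilon^2}\Big(1+\max_{p\ge C\epsilon^2/(\kappa\sigma^2)}pQ(p)\Big)+\max_{p\ge C\epsilon^2/(\kappa\sigma)^2}Q(p)+\frac{\kappa^{3/2}L\Delta\sigma}{S\epsilon^3}+\frac{\kappa^2\sigma^2}{S\epsilon^2}.$$

**Remark 3.** The sums in (1) have $O(\log(2\kappa\sigma/\epsilon))$ terms, which bounds the remaining gap. In the following two cases there is no logarithmic gap.

- *Infinite mean.* If $H(u)=(1+u)^{-\alpha}$ with $0<\alpha<1$, the delay terms are
$$\Theta_\alpha\Big(\frac{\kappa L\Delta}{\epsilon^2}\Big(\frac{\kappa\sigma^2}{\epsilon^2}\Big)^{1/\alpha-1}+\Big(\frac{\kappa\sigma}{\epsilon}\Big)^{2/\alpha}\Big).$$
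- *Permanent dropouts.* If $H\equiv\delta$, dropouts do not change the complexity when $\delta\le c\epsilon^2/(\kappa\sigma)^2$. No protocol succeeds in finite expected time when $\delta\ge C\epsilon^2/(\kappa\sigma)^2$.

## 5 Conclusion

The round complexity of cross-device nonconvex-PL optimization is governed by the quantiles of the response time, and linear speedup in the $\epsilon^{-3}$ term survives data-dependent stragglers. The results are theoretical, and the constants are not optimized. Closing the logarithmic gap for every $H$ and adapting to an unknown $H$ remain open.

# Appendix

## A Proofs of the Results in Section 4.1

### Proof of Lemma 2

Strong convexity gives $L\|x-\bar x\|\le\|G_x\|$ and $0\le F-\Psi\le\|G_x\|^2/(2L)$. Hence

$$\|\nabla_yf(\bar x,y)-G_y\|\le\|G_x\|.\tag{3}$$

We have $F(x^\star,y,z)\le P\le\Phi(\bar x)+L\|\bar x-z\|^2$. Subtracting $\Psi$ and using the PL condition and (3),

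$$\tfrac L2\|x^\star-\bar x\|^2\le P-\Psi\le\Phi(\bar x)-f(\bar x,y)\le\|G\|^2/\mu .$$

The claims follow from $V-P=(F-\Psi)+(P-\Psi)$ and the triangle inequality. ∎

### Proof of Lemma 3

By strong convexity, $\bar x$ is $\sqrt5$-Lipschitz and $x^\star$ is $2$-Lipschitz. Thus $F$, $\Psi$ and $P$ are $5L$-, $13L$- and $6L$-smooth, and $V$ is $44L$-smooth. Drop the index $t$. The gradients are

$$\nabla_xV=G_x,\qquad \nabla_yV=G_y-2\nabla_yf(\bar x,y),\qquad \nabla_zV=2L(z-x)+4L(\bar x-x^\star).$$

By (3), the first-order change of $V$ due to $x$ and $y$ is at most

$$\gamma\big[-4\|G_x\|^2-\|G_y\|^2+2\|G_x\|\|G_y\|+(6\|G_x\|+\|G_y\|)\|e\|\big]\le-\tfrac{3\gamma}8\|G\|^2+74\gamma\|e\|^2 .$$

By Lemma 2, the first-order change due to $z$ is at most

$$-2\beta L\|x-z\|^2+4\beta\sqrt{2\kappa}\|G\|\|x-z\|\le-\beta L\|x-z\|^2+\tfrac\gamma8\|G\|^2 .$$

The step satisfies

$$\|w^+-w\|^2\le32\gamma^2(\|G\|^2+\|e\|^2)+\beta^2\|x-z\|^2\le32\gamma^2(R^2+\|e\|^2).$$

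The first inequality bounds the second-order term $22L\|w^+-w\|^2$ by $\frac\gamma8(\|G\|^2+\|e\|^2)+\frac{\beta L}2\|x-z\|^2$. Adding the three contributions proves the descent inequality. The second inequality gives the bound on $\omega_{t+1}$. ∎

### Proof of Lemma 4

**Influence of one reply.** Where it exists, the Jacobian of $\Pi_j$ at a vector of norm $r$ is symmetric, with eigenvalues $\chi_j(r)\in[0,1]$ and $\chi_j(r)+r\chi_j'(r)\in[-2,3]$. So $\Pi_j$ is $3$-Lipschitz. Also $\|\Pi_j\|\le2^{j+1}\theta$, and $G_i$ is $4L$-Lipschitz. Hence $\|M^j_{s,i}\|\le\omega_s$ at an update $s$.

Let $j^*$ be the highest nonzero layer of this reply. There are at most four such layers, so

$$\|X_{s,i,t}\|\le4\omega_s(1-2^{-j^*})^{t-s},\qquad \|X_{s,i,t}\|/B_s\le4\theta/B.\tag{4}$$

Moreover, $2^{j^*}\theta\le\theta+2\max\{\|G_i(w_s)\|,\|G_i(w_{s-1})\|\}\le\omega_s+2\|G_i(w_{s-1})\|$. Using $1/B\le a^2$ and $\sigma/B\le a\theta$, we obtain

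$$
\begin{aligned}
\frac1{B_s}\sum_{t\ge s}\mathbb E_i\|X_{s,i,t}\|^2&\le\frac{16\omega_s}{B}\big(\omega_s+2\sigma+2R_{s-1}\big)\\
&\le16\big(3a^2\omega_s^2+a^2R_{s-1}^2+\theta^2\big).
\end{aligned}\tag{5}
$$

At a reset, $\|X_{t_0,i,t}\|\le\|G_i(w_{t_0})\|$.

Put $\Xi=\theta^2+a^2U$ and $\Omega=\frac1K\sum_s\mathbb E\omega_s^2$, where the sum is over updates. Lemma 3 gives $\Omega\le U+8\theta^2$, so $a^2\Omega\le8\Xi$. Call the iterations from one reset up to the next an *epoch*. An epoch has at most $q=a^2n$ iterations, and $\sigma^2/n\le\theta^2$. Therefore

$$\frac1K\sum_{t<K}\frac{\sigma^2+\mathbb ER_{t_0(t)}^2}{n}\le\Xi.\tag{6}$$

We split $e_t$ into four parts and bound the time-averaged second moment of each.

**Sampling error.** Let $\tilde g_t$ be the sum defining $g_t$ with all replies included. For each layer, telescoping gives

$$\sum_{s=t_0}^t(1-2^{-j})^{t-s}\mathbb E_iM^j_{s,i}=\mathbb E_i\Pi_j(G_i(w_t)).$$

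Summing over $j$,
$$\tilde g_t-G(w_t)=\sum_{s=t_0}^t\frac1{B_s}\sum_{i\in I_s}\big(X_{s,i,t}-\mathbb E_iX_{s,i,t}\big).$$
For fixed $t$, these terms are martingale differences in the contact index, because the query points and the batch size are determined before the client is drawn. By (5) and (6), this part contributes at most $\Xi+16(24+1)\Xi=401\Xi$.

**Pending contacts.** At most $B$ contacts are pending, and all belong to updates. By (4), they contribute at most $16\theta^2\le16\Xi$.

**Lost reset contacts.** Let $\ell_k=\mathbf 1_{d_k>W}$, so that $\mathbb E[\ell_k\mid\mathcal H_k]\le1/n$. Put $v_k=G_{i_k}(w_{t_0})$. By Cauchy–Schwarz, the squared error is at most $n^{-2}\sum_{k,l}\ell_k\|v_l\|^2$. For $k\ne l$, conditioning on the history of the later contact gives $\mathbb E\ell_k\|v_l\|^2\le\mathbb E\|v_l\|^2/n$. For $k=l$, use $\ell_k\le1$. The expectation is thus at most $2(\sigma^2+\mathbb ER_{t_0}^2)/n$, and by (6) this part contributes at most $2\Xi$.

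**Lost update contacts.** Suppose that an epoch makes $N$ update contacts, of which $Z$ are lost. The compensator of $Z$ is at most $N/n$, and its martingale part has second moment at most $\mathbb EN/n$. Hence

$$\mathbb EZ^2\le2\mathbb EN/n+2\mathbb EN^2/n^2\le1+3\mathbb EN^2/n^2 .$$

Since $B_s\le2B\omega_s/\theta$, we have $N^2\le4qB^2\theta^{-2}\sum_s\omega_s^2$, with the sum taken over the epoch. By (4), the error at any time in the epoch is at most $4\theta Z/B$. This part contributes at most $16\theta^2+192a^4\Omega\le1552\Xi$.

The total is at most $4(401+16+2+1552)\Xi\le2^{13}\Xi$.

For finiteness, apply the same estimates to the first $t+1$ iterations. They bound $\mathbb E\|e_t\|^2$ by second moments of $R_0,\dots,R_t$ and $e_0,\dots,e_{t-1}$. Since $R$ is Lipschitz, Lemma 3 and induction on $t$ give $U<\infty$. ∎

### Proof of Lemma 5

Summing Lemma 3 and applying Lemma 4 gives

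$$U\le\frac{\lambda^2}8+601\cdot2^{13}a^2(\lambda^2+U)\le\frac{\lambda^2}8+\frac{\lambda^2+U}{32}.$$

Hence $U\le\lambda^2/4$, which proves the first claim. It follows that $\Omega=O(\theta^2)$, so the expected number of update contacts is $O(BK)$. Making them takes $O(K+BK/S)$ rounds in expectation.

Every waiting round after an update begins with more than $B$ pending contacts. The number of these rounds is therefore at most $B^{-1}\sum_k\min\{d_k,W\}$, summed over update contacts. Whether $k$ is such a contact is $\mathcal H_k$-measurable, and $\mathbb E[\min\{d_k,W\}\mid\mathcal H_k]\le\tau_n$. The expected waiting time is thus $O(\tau_nK)$.

Resets take at most $(1+K/q)(1+n/S+W)$ rounds. Since $H(u)>1/n$ for $u<W$, we have $W\le n\tau_n$. Substituting $n=a^{-2}q$ and the values of $B$ and $q$ finishes the proof. ∎

### Proof of Theorem 1

**Accuracy.** At the initial point, smoothness gives $\|\nabla_yf\|^2\le2L\Delta$ and $\|\nabla\Phi\|^2\le4\kappa L\Delta$. With (2), this yields $\|G\|^2\le16\kappa L\Delta=\lambda_0^2$.

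Suppose that stage $k$ starts with $\mathbb E\|G\|^2\le\lambda_k^2$. If $k\ne k_1$, then $z$ stays fixed, and Lemma 2 bounds the expected decrease of $V$ by $\Gamma_k$. If $k=k_1$, the stage starts with $z=x_0$. The same bound then holds because $P(x_0)\le\Phi(x_0)$ and $P\ge\inf\Phi$. In this case the last inequality of Lemma 2 gives $\mathbb ER_0^2<\infty$. By Lemma 5, the stage ends with $\mathbb ER^2\le\lambda_{k+1}^2$, which continues the induction.

At the end of stage $k_1$, we have $L\|x-z\|\le4\sqrt\kappa R$, so Lemma 2 gives

$$\|\nabla P(z)\|=2L\|z-x^\star\|\le13\sqrt\kappa R.$$

The center does not move afterwards. At the final point, $\nabla_xf-\nabla P(z)=G_x+2L(x^\star-x)$. By (2) and Lemma 2, $\|\nabla\Phi(\hat x)-\nabla P(z)\|\le7\kappa\|G\|$. Therefore

$$\big(\mathbb E\|\nabla\Phi(\hat x)\|^2\big)^{1/2}\le\tfrac{13}2\sqrt\kappa\lambda_{k_1}+\tfrac72\kappa\lambda_{k_2}\le\epsilon .$$

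**Rounds.** There are $O(\log(2\kappa L\Delta/\epsilon^2))$ stages, and $K_k=O(\kappa)$ for $k\ne k_1$. The condition on $\epsilon$ gives $\sum_kK_k=O(\kappa L\Delta/\epsilon^2)$. Summing geometric series and using $\epsilon\le\sigma$ bounds the terms containing $1/S$ by the last two terms of (1).

Write $n_k$ and $W_k$ for the parameters of stage $k$, and put $\bar\tau=\tau_{n_{k_1}}$. We have $\kappa\le n_{k_1}=O(\kappa\sigma^2/\epsilon^2)$ and $n_{k_2}=O(\kappa^2\sigma^2/\epsilon^2)$. Grouping the indices $u$ according to $p<H(u)\le2p$ gives

$$\bar\tau\le2\sum_{p\ge1/n_{k_1}}pQ(p).$$

For $k\le k_1$, we have $\tau_{n_k}\le\bar\tau$. For $k>k_1$, we have $\tau_{n_k}\le\bar\tau+W_k/n_{k_1}$, so $K_k\tau_{n_k}=O(K_k\bar\tau+W_k)$.

It remains to sum the $W_k$. A stage with $\lambda_k\ge\sigma$ has $n_k=a^{-2}$, and so $W_k=O(\bar\tau)$. In the other stages the $n_k$ are distinct powers of two, so their $W_k$ sum to at most $\sum_{p\ge1/n_{k_2}}Q(p)$. ∎

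## B Proofs of the Results in Section 4.2

Auxiliary symbols in this section are independent of those in Appendix A. All instances start at the origin.

### B.1 A PL chain with hidden directions

Fix a smooth nondecreasing function $s$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. For $t\in\mathbb R$ and $Y\in\mathbb R^D$, define $\pi(Y)=(1-s(\|Y\|/16))Y$ and

$$r(t)=\begin{cases}\frac{11}{12}+\frac t9,&t\le\frac12,\\ 1-\frac19(1-t)_+^2,&t\ge\frac12,\end{cases}\qquad
\psi(Y)=\begin{cases}2\Lambda(\|Y\|-2)_+^2,&\|Y\|\le4,\\ \Lambda(\|Y\|^2-8),&\|Y\|\ge4.\end{cases}$$

Here $\Lambda\ge1$ is a large universal constant. We have $\|\pi\|\le8$, $\|\nabla\psi\|^2\ge\psi$, and $0\le r\le1$ on $[-8,8]$.

Let $u$ be a unit vector and $t=\langle u,\pi(Y)\rangle$. Suppose that $0\le A\le1+2\|s'\|_\infty$, with $A=0$ if $t\ge1$. Then

$$\|\nabla\psi(Y)-A\nabla_Yt\|^2\ge(A^2+\psi(Y))/5.\tag{7}$$

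Indeed, if $\|Y\|\le4$, then $\nabla_Yt=u$. Either one of the two vectors vanishes, or $\|Y\|>2$ and $t<1$, in which case their cosine is at most $1/2$. If $\|Y\|>4$, then $\|\nabla\psi\|\ge8\Lambda\ge2A\max\{1,\|\nabla_Yt\|\}$ by the choice of $\Lambda$.

Take variables $v_j,y_{j,k}\in\mathbb R^D$ for $1\le j\le N$ and $1\le k\le2m$. Take unit vectors $u_{j,k}$ for $k\le m$, also listed lexicographically as $u_1,\dots,u_{mN}$. For $k>m$, put $u_{j,k}=u_{j,m}$. With $\hat t_0=t_{j,0}=1$, set

$$\hat t_j=\langle u_{j,m},\pi(v_j/\sqrt m)\rangle,\qquad a_j=s(\hat t_{j-1}),\qquad t_{j,k}=\langle u_{j,k},\pi(y_{j,k}/a_j)\rangle .$$

Let $b_{j,k}=2$ for $k\le m$ and $b_{j,k}=2-r(\hat t_j)$ for $k>m$. Define

$$\bar h(v)=m\sum_j\big[\psi(v_j/\sqrt m)-a_j^2r(\hat t_j)\big],\qquad h(v,y)=\bar h(v)-\sum_jE_j,$$

$$E_j=a_j^2\sum_{k=1}^{2m}\Big\{b_{j,k}\big[1-s(t_{j,k-1})r(t_{j,k})\big]+\psi(y_{j,k}/a_j)\Big\}.$$

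When $a_j=0$, we use the limit $E_j=\Lambda\|y_j\|^2$ and interpret $\pi(y_{j,k}/a_j)$ as $0$.

For client data $\xi=(\xi_{j,k})_{k\le m}$, define

$$h_\xi=h+\frac29\sum_j\sum_{k\le m}a_j^2s(t_{j,k-1})\Theta_{j,k}\big\langle\xi_{j,k}-u_{j,k},\pi(y_{j,k}/a_j)\big\rangle,$$

$$\Theta_{j,k}=1-s\Big(\sum_{k'=k}^ms(2t_{j,k'})^2+\sum_{j'\ge j}s(2\hat t_{j'})^2\Big).$$

A point *touches* $u_l$ if one of the numbers $t_{j,k}$ or $\hat t_j$ formed as an inner product with $u_l$ is at least $1/8$. This tests $u_l$ against at most $m+2$ vectors of norm at most $8$. These vectors are determined by the point and $u_{<l}$.

**Lemma 6.** *There is a universal $C_0\ge1$ with the following properties whenever $M\ge1$ and all $\|\xi_l\|\le M$.*

*(a) The functions $h$ and $\bar h$ are $C_0$-smooth, and $h_\xi$ is $C_0M$-smooth. At each point, $\|\nabla h_\xi-\nabla h\|\le C_0\|\xi_l-u_l\|$ for an index $l$ independent of $\xi$.*

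*(b) We have $\max_yh=\bar h$ and $\bar h-h\le C_0m\|\nabla_yh\|^2$.*

*(c) At a point not touching $u_{mN}$, we have $\|\nabla\bar h\|\ge\sqrt m/21$. If $N=1$, also $\|\nabla_yh\|\ge1/21$.*

*(d) Let $h_\xi^{[l]}$ be $h_\xi$ with $u_l,u_{l+1},\dots$ replaced by zero. It depends only on $u_{<l}$ and $\xi_{\le l}$. Its value and gradient equal those of $h_\xi$ at points touching none of $u_l,u_{l+1},\dots$.*

*Proof.* (a) Differentiate along a unit direction $(\dot v,\dot y)$. Second derivatives are understood as local Lipschitz bounds on first derivatives. Put
$$\delta_{j,k}=\|\dot y_{j,k}\|+(\|\dot v_{j-1}\|+\|\dot v_j\|)/\sqrt m,$$
with absent variables set to zero. Then $\sum\delta_{j,k}^2=O(1)$. The first two derivatives of $a_j$ and $\hat t_j$ are $O(\delta)$ and $O(\delta^2)$, where $\delta=(\|\dot v_{j-1}\|+\|\dot v_j\|)/\sqrt m$. This proves the claim for $\bar h$.

For $Y=y_{j,k}/a_j$ with $a_j>0$,
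$$\dot Y=(\dot y_{j,k}-Y\dot a_j)/a_j,\qquad \ddot Y=-(2\dot Y\dot a_j+Y\ddot a_j)/a_j .$$
Both $\pi(Y)$ and $\psi(Y)-\Lambda\|Y\|^2$ are bounded, and they are constant for $\|Y\|\ge8$. Their first two derivatives are therefore $O(\delta_{j,k}/a_j)$ and $O(\delta_{j,k}^2/a_j^2)$.

After multiplication by $a_j^2$, the $k$-th summand of $E_j-\Lambda\|y_j\|^2$ has second derivative $O(\delta_{j,k-1}^2+\delta_{j,k}^2)$. Its value is $O(a_j^2)$ and its gradient is $O(a_j)$, so it extends by zero to $a_j=0$ with the same bound. Summing proves the claim for $h$.

Let $\Sigma$ be the argument of $s$ in $\Theta_{j,k}$. Cauchy–Schwarz gives $\dot\Sigma=O(\sqrt\Sigma/a_j)$, and $\ddot\Sigma=O(a_j^{-2})$. The gate is constant for $\Sigma\ge1/2$. Hence the $l$-th summand of $h_\xi-h$ has gradient norm and smoothness constant $O(\|\xi_l-u_l\|)$.

The gradient of summand $(j,k)$ vanishes unless

- $\hat t_{j-1}>1/4$ and $\hat t_{j'}<1/4$ for all $j'\ge j$, and
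- $t_{j,k-1}>1/4$ and $t_{j,k'}<1/4$ for all $k\le k'\le m$.

At most one pair $(j,k)$ satisfies these conditions at a given point. This proves (a).

(b) We have $E_j\ge0$, with equality at $y_{j,k}=a_ju_{j,k}$. It suffices to prove $E_j\le1620m\|\nabla_{y_j}E_j\|^2$, which is immediate if $a_j=0$. Otherwise drop $j$. Then $\nabla_{y_k}E=a(\nabla\psi-A_k\nabla_Yt_k)$ at $Y=y_k/a$, where

$$A_k=b_ks(t_{k-1})r'(t_k)+b_{k+1}s'(t_k)r(t_{k+1}).$$

The last term is absent for $k=2m$. If some $t_k<1/2$, the first such index has $A_k\ge1/9$, while $\sum_kb_k[1-s(t_{k-1})r(t_k)]\le4m$. If all $t_k\ge1/2$, then $b_k(1-r(t_k))\le\frac94A_k^2$ for each $k$. In both cases,
$$E\le324ma^2\sum_k\big(A_k^2+\psi(y_k/a)\big).$$
Now apply (7).

(c) Take the first $j$ with $\hat t_j<1/2$, so that $a_j=1$. Then $\nabla_{v_j}\bar h/\sqrt m$ has the form in (7) with $A\ge1/9$, and $9\sqrt5<21$. For $N=1$, use the first $k$ with $t_{1,k}<1/2$ in the same way.

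(d) Let $l=(j,k)$, and consider a point touching none of $u_l,u_{l+1},\dots$. Near it, $a_{j'}=0$ for $j'>j$. If $a_j=0$ at the point, the terms of block $j$ that involve hidden directions have zero value and gradient.

Otherwise, near the point, $s(t_{j,k'})=0$ for $k'\ge k$ and $\Theta_{j,k}=1$. The directions $u_l,u_{l+1},\dots$ contribute zero to every gate. The occurrences of $r(\hat t_j)$ cancel, since
$$-ma_j^2r(\hat t_j)-ma_j^2(2-r(\hat t_j))=-2ma_j^2 .$$
The remaining occurrence of $u_l$ also cancels:

$$r(t_{j,k})+\tfrac19\langle\xi_l-u_l,\pi(y_{j,k}/a_j)\rangle=\tfrac{11}{12}+\tfrac19\langle\xi_l,\pi(y_{j,k}/a_j)\rangle .$$

Finally, in $h_\xi^{[l]}$ every $\xi_{l'}$ with $l'>l$ is multiplied by $s(0)=0$. ∎

### B.2 Lifting and scaling

**Lemma 7.** *Let $\kappa\ge8$, $\epsilon^2\le cL\Delta$ and $1\le M\le c\kappa L\Delta/\epsilon^2$. There are $m,N$, independent of $D$, with $mN\ge\max\{2,c\kappa L\Delta/(M\epsilon^2)\}$, and losses $f_\xi$ with the following properties whenever $\mathbb E\xi_l=u_l$ and $\|\xi_l\|\le M$ for all $l$.*

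- *Assumptions 2 and 3 hold, and the gradient variance is at most $C(\epsilon^2/\kappa)\max_l\mathbb E\|\xi_l\|^2$.*
- *One evaluation of $f_\xi$ can be computed from one evaluation of $h_\xi$.*
- *$\|\nabla\Phi(x)\|\ge2\epsilon$ unless a fixed linear image of $x$ touches $u_{mN}$.*

*Proof.* Put $A=\max\{C_0,16C_0M/\kappa\}$ and $\rho^2=C_0M/A=\min\{M,\kappa/16\}$.

*Case I: $M\le\kappa/(80C_0^2)$.* Set $m=\lfloor\kappa/(80C_0^2M)\rfloor$. With dual variable $(v,y)$, define

$$\tilde f_\xi=h_\xi(v,y)-A\|v-\rho x\|^2 .$$

Its smoothness constant is at most $C_0M+2A(1+\rho^2)\le8C_0M$. Let $\tilde f$ be its mean and $\tilde\Phi$ the primal function.

The function $\phi(v)=\bar h(v)-A\|v-\rho x\|^2$ is $A$-strongly concave. Since $\bar h-h$ is nonnegative and $2C_0$-smooth, $\|\nabla(\bar h-h)\|^2\le4C_0(\bar h-h)$. Therefore

$$\tilde\Phi-\tilde f\le\frac{\|\nabla\phi\|^2}{2A}+(\bar h-h)\le\frac{\|\nabla_v\tilde f\|^2}A+5C_0m\|\nabla_y\tilde f\|^2\le\frac{\kappa}{16C_0M}\|\nabla_{(v,y)}\tilde f\|^2 .$$

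The PL constant is thus at least $8C_0M/\kappa$.

At the maximizer $v^*$ of $\phi$, we have $\nabla\tilde\Phi(x)=\rho\nabla\bar h(v^*)$ and $\|v^*-\rho x\|=\|\nabla\bar h(v^*)\|/(2A)$. Hence $\|\nabla\tilde\Phi(x)\|\ge\frac23\rho\|\nabla\bar h(\rho x)\|$. By Lemma 6(c), this is at least $c\sqrt\kappa$ unless $(\rho x,0)$ touches $u_{mN}$.

Also, $\tilde\Phi\ge-mN$, $\tilde f(0)\ge-5m$, and $\tilde\Phi(0)\le\bar h(0)+\|\nabla\bar h(0)\|^2/(2A)\le m/2$. The initial gap is at most $7mN$.

*Case II: $M>\kappa/(80C_0^2)$.* Set $N=1$. With dual variable $y$, define

$$\tilde f_\xi=-h_\xi(0,y)-A\|y-\rho x\|^2 .$$

The smoothness bound is unchanged. The mean is $A$-strongly concave, which gives the same PL bound. The maximizer argument and Lemma 6(c) give $\|\nabla\tilde\Phi(x)\|\ge\frac23\rho\|\nabla_yh(0,\rho x)\|\ge c\sqrt\kappa$ unless $(0,\rho x)$ touches $u_{mN}$. Since $-h(0,\cdot)\ge0$, $-h(0,0)\le5m$ and $\|\nabla_yh(0,0)\|\le1$, the initial gap is again at most $7mN$.

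*Scaling.* Let $g=C\epsilon/\sqrt\kappa$, $\ell=8C_0Mg/L$ and $f_\xi=g\ell\,\tilde f_\xi(\cdot/\ell)$. The smoothness and PL bounds become $L$ and $\mu$, and gradients are multiplied by $g$. The variance bound follows from Lemma 6(a).

The gap is at most $\Delta$ if $mN\le X:=L\Delta/(56C_0Mg^2)$. The hypotheses give $X\ge2m$ in Case I and $X\ge2$ in Case II. Choose the remaining free integer as large as possible, so that $mN\ge\max\{2,X/2\}$. ∎

### B.3 Proof of Theorem 2

It suffices to prove each term separately.

**Step 1: Rare slow clients.** Put $b=8\epsilon/\kappa$ and $p_0=b^2/\sigma^2$. Consider the two scalar instances

$$f_i(x,y)=\tfrac L2xy-\tfrac\mu2y^2\pm\tfrac b{p_0}\zeta_iy,\qquad \zeta_i\sim\mathrm{Bernoulli}(p_0).$$

Clients with $\zeta_i=1$ have delay $Q(p_0)$, and the others have delay zero. Both instances satisfy Assumptions 1–4, with initial gap $b^2/\mu\le\Delta$. Their primal derivatives $\frac\kappa2(Lx/2\pm b)$ differ by $8\epsilon$ everywhere.

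Couple the two runs, and let $T_0=\max\{Q(p_0),\lfloor1/(4Sp_0)\rfloor\}$. With probability at least $3/4$, no slow reply arrives by the end of round $T_0$, so the runs agree until then. In each run, $|\Phi'(\hat x)|\ge4\epsilon$ has probability at most $1/16$. Hence, with probability at least $1/2$, neither run has stopped by round $T_0$. This proves the lower bound

$$c\big(1+Q(p_0)+\kappa^2\sigma^2/(S\epsilon^2)\big).\tag{8}$$

If $Q(p_0)=\infty$, the argument applies to every finite horizon and we are done.

In the next two steps, draw the $u_l$ independently and uniformly from $\{\pm D^{-1/2}\}^D$. If a point and $u_{<l}$ are jointly independent of $u_l$, Hoeffding's inequality gives

$$\Pr(\text{the point touches }u_l)\le(m+2)e^{-D/8192}.\tag{9}$$

We identify queries and the output with their images under Lemma 7.

**Step 2: Sequential waiting.** Fix $p\in[C\epsilon^2/(\kappa\sigma^2),1/2]$ and put $M=2/p$. We prove the lower bound $c\kappa L\Delta\,p(1+Q(p))/\epsilon^2$. If $M$ is too large for Lemma 7, this follows from (8).

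Otherwise, let a client be fast with probability $1-p$, with delay zero and $\xi=0$. With probability $p$ it is slow, with delay $Q(p)$ and a uniformly random parity. A slow client has $\xi_l=Mu_l$ for indices of its parity and $\xi_l=0$ for the others. Then $\mathbb E\xi_l=u_l$ and $\mathbb E\|\xi_l\|^2=M$, so Assumptions 1–4 hold.

Simulate $mN-1$ periods of $Q(p)+1$ rounds each. In period $l$, answer the evaluations of slow clients with the parity of $l$ using $h_\xi^{[l+1]}$. This depends only on $u_{\le l}$, because their $\xi_{l+1}$ is zero. Answer all other clients using $h_\xi^{[l]}$, which depends only on $u_{<l}$.

A slow reply cannot arrive before the end of the period in which it was requested. By induction, every query answered with $h_\xi^{[l]}$ depends only on $u_{<l}$, the client types and the protocol's coins. An output made during the simulation is independent of $u_{mN}$.

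The number of queries is bounded independently of $D$. By (9) and Lemma 6(d), for large $D$ the following holds with probability at least $3/4$: the simulation agrees with the real run, and any output made does not touch $u_{mN}$. On the other hand, $\Pr(\|\nabla\Phi(\hat x)\|\ge2\epsilon)\le1/4$. So with probability at least $1/2$, the protocol runs for more than $(mN-1)(Q(p)+1)$ rounds.

Averaging over the directions gives a fixed instance with the claimed bound. The choice $p=1/2$ also gives the term $\kappa L\Delta/\epsilon^2$.

**Step 3: Sampling.** Let all delays be zero. Put $M=c'\sqrt\kappa\sigma/\epsilon$, where $c'$ is small enough that the variance bound in Lemma 7 is at most $\sigma^2$. The restriction on $\epsilon$ ensures $M\ge128$. If $M$ is too large for Lemma 7, then $\kappa L\Delta M/\epsilon^2=O(M^2)$, and (8) suffices.

Otherwise, draw each $\xi_l$ from $\{\pm MD^{-1/2}\}^D$ with mean $u_l$, independently across coordinates and indices. Split the first $mNn$ contacts into consecutive groups of $n=\lfloor M^2/16384\rfloor$. Simulate group $l$ using $h_\xi^{[l]}$.

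Let $\mathcal B_l$ be the event that a query from groups $1,\dots,l$ touches $u_l$. For $l=mN$, also count any output made within these contacts. These points depend on $u_l$ only through the $n$ copies of $\xi_l$ in group $l$.

Consider the reference law in which those copies are uniform and independent of $u_l$. Under it, (9) bounds the probability of $\mathcal B_l$ by $C'e^{-D/8192}$, with $C'$ independent of $D$. The likelihood ratio of the simulated law has second moment $(1+M^{-2})^{nD}$ under the reference law. Cauchy–Schwarz gives

$$\Pr(\mathcal B_l)^2\le C'e^{nD/M^2-D/8192}\le C'e^{-D/16384}.$$

For large $D$, no $\mathcal B_l$ occurs with probability at least $3/4$. On that event, Lemma 6(d) shows that the simulation agrees with the real run. As in Step 2, the protocol makes more than $mNn$ contacts with probability at least $1/2$. On some fixed instance, its expected number of rounds is therefore at least

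$$\frac{mNn}{2S}\ge c\,\frac{\kappa^{3/2}L\Delta\sigma}{S\epsilon^3}.\qquad∎$$
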